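\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\tth}{\widetilde\theta}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf The scope of resampling from finite populations:\\[3pt]
a normality criterion and a convolution theorem\\[3pt] below half sampling}

\bigskip
{\bf Abstract}
\end{center}

We ask which finite population parameters have an estimator whose design distribution of error can be recovered from the sample, by resampling or by any other method. We assume that the population values are independent under a superpopulation model, that no prespecified unit has an appreciable effect on the parameter, and that the survey can be simulated from a Poisson sample with inclusion probabilities at most $b<1/2$. The design may be adaptive or informative. No smoothness, symmetry or unbiasedness is assumed. If the error is bounded in probability and its distribution can be recovered, then the parameter is jointly asymptotically normal on overlapping populations. Moreover, every limiting error law has a normal factor whose variance is a nonlinear version of the Godambe--Joshi bound. Conversely, for high entropy designs and a known superpopulation law, joint normality and finiteness of the bound are sufficient, and the bound is attained. The constant $1/2$ is sharp.

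\section{Introduction}

Resampling methods in survey sampling aim at the distribution of an estimation error when the population is fixed and only the sample is random. A natural approach is to expand the sample into a pseudo-population and to sample from it again \cite{gross,booth}. Conti, Marella, Mecatti and Andreis \cite{conti} give a common asymptotic justification for a class of such procedures. Their theory concerns H\'ajek estimators of Hadamard differentiable functionals, under high entropy designs with a positive limiting sampling fraction. They also mention informative and adaptive designs, without developing the point. Related functional limit theorems are in \cite{boistard}, second order results for totals in \cite{wang}, and design-based limit theorems for adaptive experiments in \cite{lizhao}.

These results give sufficient conditions. They leave open whether a better pseudo-population, estimator or design could handle a maximum, a rare count, or the number of distinct values in the population. Experience with \emph{i.i.d.} data suggests that it might, since subsampling repairs many failures of the bootstrap \cite{politis,bgz}.

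Necessary conditions are known in classical models. Mammen \cite{mammen} proved that the bootstrap of a \emph{linear} statistic works exactly when the normal approximation works. Fang and Santos \cite{fang} obtained a related result for directionally differentiable functionals. In locally asymptotically normal models, Beran \cite{beran} connected bootstrap consistency with the convolution theorem of H\'ajek \cite{hajek70}, and the existence of well behaved estimators is known to force differentiability of the parameter \cite{vdv,hirano}. In survey sampling, the bound of Godambe and Joshi \cite{gj} applies to unbiased estimators of totals. Unbiased estimators of quadratic parameters are studied in \cite{liu}, and semiparametric efficiency under non-informative designs in \cite{chiba}.

In the present paper the parameter need not have a linear approximation, and the estimator and the method of assessing its error are arbitrary. Under the assumptions of Section \ref{sec:ass}, the mere possibility of recovering the error distribution has two consequences. It forces the \emph{parameter} to be asymptotically normal in a strong sense, and it imposes a sharp lower bound on the error. The bound involves interactions among units of every order, and may be infinite for a familiar parameter. The first consequence holds when fewer than half of the units are exposed to observation, and fails at one half.

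Section \ref{sec:ass} lists the assumptions. Section \ref{sec:normal} contains the normality theorem, and Section \ref{sec:conv} the convolution theorem and its converse. Particular parameters are examined in Section \ref{sec:ex}, and the sharpness of the assumptions in Section \ref{sec:half}. Section \ref{sec:concl} concludes. Lemmas and proofs are in the Appendix.

\section{Assumptions and preliminaries}\label{sec:ass}

The population values are $Y=(Y_1,\dots,Y_N)$. The frame, including all design variables, is fixed and known. A \emph{parameter} is any real measurable function $\theta_N=\theta_N(Y)$. An \emph{estimator} $T_N$ is any real function of the survey data, possibly randomized. Normalizing factors such as $\sqrt n$ are absorbed into both. Limits are taken as $N\to\infty$, and the index $N$ is often omitted. The symbols $\PP,\E,\V$ refer to all sources of randomness.

For $p=(p_1,\dots,p_N)$, let $D_i$ be independent Bernoulli$(p_i)$ variables, independent of $Y$. Put $Z_i=Y_i$ if $D_i=1$, and $Z_i=*$ otherwise. Thus $Z=(Z_1,\dots,Z_N)$ records a Poisson sample. Let $Y'$ be an independent copy of $Y$, and let $Y^{(i)}$ be $Y$ with $Y_i$ replaced by $Y_i'$.

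\begin{itemize}
\item[A1.] The $Y_i$ are independent, with values in standard Borel spaces. Their laws may depend on $i$ and $N$.
\item[A2.] The design is \emph{covered by} $p$, where $0<p_i\le b$ for a constant $b<1$. This means that some randomized function of $Z$ has a conditional law, given $Y$, whose total variation distance from that of the survey data tends to $0$ in probability.
\item[A3.] For every $\eta>0$, $\ \max_i\PP(|\theta_N(Y)-\theta_N(Y^{(i)})|>\eta)\to0$.
\item[A4.] Either (a) $b<1/2$, or (b) $\max_i|\theta_N(Y)-\theta_N(Y^{(i)})|\to0$ in probability.
\end{itemize}

Assumption A1 follows from the model of \cite{conti} by conditioning on the design variables. Assumption A3 only excludes an appreciable effect of a unit \emph{named in advance}. It holds for the maximum of an \emph{i.i.d.} population, whereas A4(b) usually does not.

Assumption A2 allows informative Poisson sampling with probabilities $\pi_i(Y_i)\le p_i$. It is preserved by subsampling, and by independent nonresponse depending on the unit's own value. Two further cases are given below. As in \cite{conti}, a design not depending on $Y$ has \emph{high entropy} if its Hellinger distance from the rejective design with the same inclusion probabilities $\pi_i>0$ tends to $0$.

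\begin{proposition}\label{p:design}
Let $n\to\infty$.
\begin{itemize}
\item[(i)] A high entropy design of size $n$, with $\pi_i$ bounded away from $1$, is covered by some $p$ with $\max_i|p_i/\pi_i-1|\to0$. Conversely, a Poisson sample with probabilities of this form can be simulated from its data, with vanishing error in total variation.
\item[(ii)] Suppose that at most $n$ units are drawn one at a time, with probabilities depending arbitrarily on the labels and values already observed. If at every draw unit $i$ has probability at most $c_i/n$, the design is covered by $p_i=1-\exp\{-(1+n^{-1/3})c_i\}$.
\end{itemize}
\end{proposition}

In case (ii), A4(a) holds when the $c_i$ are bounded by a constant smaller than $\log2$. The selection probabilities need not stabilize.

Let $L_N$ be the conditional law of $T_N-\theta_N$ given $Y$, that is, the design distribution of the error. We say that $T_N$ has \emph{recoverable error} if $T_N-\theta_N=O_p(1)$ and there is a probability measure $\widehat L_N$, computed from the survey data, such that
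\begin{equation}\label{e:rec}
d_{BL}(\widehat L_N,L_N)\to0\quad\text{in probability}.
\end{equation}
Here $d_{BL}$ is the bounded Lipschitz distance. Every consistent resampling procedure provides such an $\widehat L_N$. We even allow $T_N$ and $\widehat L_N$ to use the superpopulation law. This strengthens the necessary conditions below, and should be kept in mind when reading their converse.

\section{Normality of the population parameter}\label{sec:normal}

An \emph{overlap scheme} produces $r$ populations $Y^1,\dots,Y^r$ as follows. Independently for each unit $i$, choose a random partition of $\{1,\dots,r\}$, with a law that may depend on $i$ and $N$. Give each class an independent copy of $Y_i$, and let $Y_i^j$ be the value given to the class containing $j$. Each $Y^j$ is distributed as $Y$.

We call $\theta_N$ \emph{jointly normal} if there are constants $a_N$ such that, for every $r$ and every sequence of overlap schemes, the vectors
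\[
(\theta_N(Y^1)-a_N,\dots,\theta_N(Y^r)-a_N)
\]
are tight and all their limit laws are centred normal, possibly degenerate. This property involves neither a design nor an estimator.

\begin{proposition}\label{p:main}
Under A1--A4, if some estimator of $\theta_N$ has recoverable error, then $\theta_N$ is jointly normal.
\end{proposition}

\begin{corollary}\label{c:non}
Under A1--A4, suppose that $\theta_N-a_N$ has a non-normal limit law for some constants $a_N$. Then \eqref{e:rec} fails for every estimator with error $O_p(1)$ and for every choice of $\widehat L_N$.
\end{corollary}

\noindent{\bf Remark.} If the $Y_i$ are \emph{i.i.d.} and $\theta_N$ is symmetric, A3 can be omitted. Indeed, Lemma \ref{l:basic} gives $N^{-1}\sum_i\E|e^{it\theta(Y)}-e^{it\theta(Y^{(i)})}|^2\to0$ for all small $t$, and the summands are equal. So in this case, for $b<1/2$, Proposition \ref{p:main} applies to every real functional of the population distribution function.

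\section{A convolution theorem and its converse}\label{sec:conv}

Let $\theta_N$ be jointly normal. Truncating $\theta_N-a_N$ at a slowly increasing level and subtracting the mean gives a version $\tth_N=\theta_N-a_N+o_p(1)$ with mean zero and bounded fourth moments. Write its Hoeffding decomposition as $\tth_N=\sum_{I\ne\emptyset}\tth_I(Y_I)$, and set
\[
p_I=\prod_{i\in I}p_i,\qquad m_N=\sum_{I\neq\emptyset}\E[\tth_I^{\,2}]\,\delta_{p_I}.
\]
The $m_N$ are measures of bounded mass on $[0,1]$, so they converge weakly along subsequences. If $m_N\to m$, we call $m$ the \emph{spectrum} of the parameter relative to $p$, and define
\begin{equation}\label{e:sigma}
\sigma^2=\int_{[0,1]}\Big(\frac1q-1\Big)\,m(dq)\ \in[0,\infty].
\end{equation}
Two versions with uniformly integrable squares differ by $o(1)$ in $L^2$, and hence give the same spectrum. A uniform $o(1)$ change in the $p_i$ does not affect it either, because $|p_I-p_I'|\le|I|b^{|I|-1}\max_i|p_i-p_i'|$ when $b$ bounds both vectors.

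\begin{proposition}\label{p:conv}
Assume A1--A4, and let $T_N$ have recoverable error. Along any subsequence on which $T_N-\theta_N$ has a limit law $\mu$ and $m_N\to m$, we have $\sigma^2<\infty$, $L_N\to\mu$ in probability, and
\[
\mu=\mathcal N(0,\sigma^2)*\nu
\]
for some probability measure $\nu$.
\end{proposition}

\begin{proposition}\label{p:att}
Assume A1, and let $\theta_N$ be jointly normal, with spectrum $m$ relative to $p$, where $p_i\le b<1$. Suppose that $\sigma^2<\infty$. Consider Poisson sampling, or a high entropy design of size $n\to\infty$, with inclusion probabilities $p_i$. Then there is an estimator, depending on the superpopulation law, for which $L_N\to\mathcal N(0,\sigma^2)$ in probability. In particular, its error is recoverable.
\end{proposition}

\begin{corollary}
Assume A1 and A3, and let the design have high entropy, with $n\to\infty$ and $\pi_i$ bounded by a constant smaller than $1/2$. Up to passing to subsequences, an estimator with recoverable error exists if and only if $\theta_N$ is jointly normal and $\sigma^2<\infty$, the spectrum being taken relative to $\pi$. The smallest variance of a limiting error law is then $\sigma^2$.
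\end{corollary}

In Proposition \ref{p:conv}, recoverability replaces the usual hypothesis of unbiasedness or regularity. The result also shows that, among strategies with recoverable error, an adaptive design cannot improve on the Poisson design that covers it.

\section{Some classes of parameters}\label{sec:ex}

\subsection{Smooth functionals}
Take the model of \cite{conti}, with \emph{i.i.d.} pairs $(Y_i,X_i)$, frame $x_1,\dots,x_N$, $n/N\to f>0$, and $\pi_i=nx_i/\sum_jx_j$ bounded away from $1$. Suppose that, given the frame, $\theta_N=a_N+\sqrt n\,N^{-1}\sum_i\psi(Y_i)+o_p(1)$, where $\E\psi(Y_1)^2<\infty$. The remainder does not affect recoverability, and the linear part satisfies A4(b). For almost all frames, the strong law gives
\[
\sigma^2=f\,\E\Big[\Big(\frac{\E X_1}{fX_1}-1\Big)\V(\psi(Y_1)\mid X_1)\Big].
\]
This is the Godambe--Joshi bound. An estimator whose limit law has smaller variance admits no consistent resampling procedure.

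\subsection{Extremes, rare counts and ties}
In an \emph{i.i.d.} population, Corollary \ref{c:non} applies for $b<1/2$ to the maximum of exponential variables, and to the number of units having a trait of probability $1/N$. It applies for every $b<1$ to $|N^{-1/2}\sum_iY_i|$, when the $Y_i$ have a fixed law with mean zero and finite positive variance. In these cases no change of estimator or pseudo-population gives valid resampling on the natural scale.

\subsection{The number of distinct values}
Let the $Y_i$ be \emph{i.i.d.} on $N$ categories with probabilities $\lambda_c/N$, and let the empirical law of the $\lambda_c$ converge to $H$. Let $\theta_N$ be the number of categories present in the population, divided by $\sqrt N$.

\begin{corollary}\label{c:distinct}
Let the design be covered by $p_i=f+o(1)$, uniformly in $i$, where $0<f<1$. If $T_N$ has recoverable error, every limiting error law has a normal factor of finite variance, and this variance is at least
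\begin{equation}\label{e:species}
\int e^{-2\lambda}\big(e^{\lambda/f}-\lambda/f-e^{\lambda}+\lambda\big)\,H(d\lambda).
\end{equation}
\end{corollary}

For equiprobable categories and $f=0.2$, the bound is about $19.2$, while the limiting variance of $\theta_N$ itself is $e^{-2}(e-2)\approx0.097$. If $H$ is standard exponential, \eqref{e:species} is infinite for $f\le1/3$, and no estimator has recoverable error on this scale. The large variance familiar from Goodman's unbiased estimator \cite{goodman} therefore cannot be avoided by accepting a bias, if the error distribution is to be recovered.

\section{The threshold at half sampling}\label{sec:half}

\begin{proposition}\label{p:half}
Let $Y_i\in\{0,1\}$ and $\theta_N=\max_iY_i$. Under Poisson sampling with $p_i=f\in[1/2,1)$, there is a randomized estimator whose error has density proportional to $2^{-|x|}$, for every $N$ and every population.
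\end{proposition}

If the $Y_i$ are \emph{i.i.d.} Bernoulli$(1/N)$, then A1--A3 hold and $\theta_N$ has a non-degenerate Bernoulli limit. Hence Proposition \ref{p:main} is false at $b=1/2$ without A4(b). The estimator has no practical value. It uses the alternating weights of \cite{goodman,good}, which are bounded exactly when $f\ge1/2$.

\medskip\noindent{\bf Remark.} Assumption A3 cannot be dropped, and A2 cannot be replaced by a bound on first order inclusion probabilities. Suppose that $\theta\in\{0,1\}$ is revealed with probability $f>0$, independently of $Y$. This happens if $\theta=Y_1$, or if the design is a census with probability $f$. Let $g$ be a Laplace density so wide that $g(x-1)\ge(1-f)g(x)$. Draw $T$ from $\{g(\cdot-\theta)-(1-f)g\}/f$ if $\theta$ is revealed, and from $g$ otherwise. Then $T-\theta$ has density $g$ for every population.

\section{Conclusions}\label{sec:concl}

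Under A1--A4, the reach of design-based resampling is limited by two properties of the parameter: joint normality and finiteness of \eqref{e:sigma}. No construction of a pseudo-population removes these limits. Our results concern the distribution of the error itself, and do not exclude confidence sets obtained by test inversion or by conservative bounds. The converse uses the superpopulation law, as does the difference estimator that attains the Godambe--Joshi bound. We have not determined when \eqref{e:sigma} can be attained without this knowledge.

\bigskip
\begin{center}{\Large\bf Appendix}\end{center}

Write $\|\cdot\|_2$ for the $L^2$ norm. Let $\E_i$ integrate out $Y_i$, and put $\Delta_i=1-\E_i$ and $\Delta_I=\prod_{i\in I}\Delta_i$. If $g=\sum_Ig_I$ is a Hoeffding decomposition, then $\Delta_Ig=\sum_{L\supseteq I}g_L$. We call $\|\Delta_ig\|_2^2$ the \emph{influence} of $i$ on $g$. With $D_I=\prod_{i\in I}D_i$,
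\begin{equation}\label{e:proj}
\E[g\mid Z]=\sum_ID_Ig_I,\qquad\|\E[g\mid Z]\|_2^2=\sum_Ip_I\|g_I\|_2^2 .
\end{equation}
A \emph{$b$-average} is a function $v(y)=\E[u(Z)\mid Y=y]$, where all $p_i=b$ and $u$ is complex with $|u|\le1$. It is defined at every $y$ by a finite sum over samples. Under A2 we may and do assume that the data are exactly a randomized function of $Z$.

\begin{lemma}\label{l:basic}
Every $b$-average satisfies
\begin{equation}\label{e:decay}
\sum_Ib^{-|I|}\|v_I\|_2^2\le1 .
\end{equation}
Under A1--A2, let $T$ have recoverable error, and put $\varphi_N(t)=\E e^{it(T-\theta)}$. Then $\theta_N$ minus its median is tight, and $v_t=\E[e^{itT}\mid Y]$ is a $b$-average with
\begin{equation}\label{e:key}
\|v_t-\varphi_N(t)e^{it\theta}\|_2\to0\qquad\text{for every }t .
\end{equation}
\end{lemma}
\begin{proof}[\bf Proof of Lemma \ref{l:basic}]
Let $S$ be the sum in \eqref{e:decay}, and let $g=\sum b^{-|I|}v_I$. By \eqref{e:proj}, $S=\E[v\bar g]=\E[u\,\E(\bar g\mid Z)]\le\sqrt S$.

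The function $v_t$ is a $b$-average because the Poisson sample can be obtained by thinning one with all probabilities equal to $b$. Let $A=v_te^{-it\theta}$ and $\widehat A$ be the characteristic functions of $L_N$ and $\widehat L_N$ at $t$. By \eqref{e:proj},
\[
(1-b)\V(A)\le\|A-\E[A\mid Z]\|_2^2\le\|A-\widehat A\|_2^2\to0,
\]
which is \eqref{e:key}. By \eqref{e:decay}, $|\varphi_N(t)|^2\le\|v_t\|_2^2\le b+(1-b)|\E e^{itT}|^2$. Since $T-\theta$ is tight, $|\E e^{itT}|^2\to1$ as $t\to0$, uniformly in $N$. Thus the symmetrization of $T$ is tight, and so are $T$ and $\theta$ after centring at their medians.
\end{proof}

Lemmas \ref{l:carlson}--\ref{l:jump} show that, for $b<1/2$, a $b$-average with nearly constant modulus and small influences has no jumps.

\begin{lemma}\label{l:carlson}
Let $b<1/2$, $|s_k|\le1$, and $\psi(j)=\sum_k\binom jkb^k(1-b)^{j-k}s_k$. If $|\psi(j)|=c>0$ for all integers $j\ge0$, then $\psi(1)=\psi(0)$.
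\end{lemma}
\begin{proof}[\bf Proof of Lemma \ref{l:carlson}]
Choose $b/(1-b)<\rho<1$. Cauchy's estimate for $(1+\zeta)^z$ on $|\zeta|=\rho$ gives
\[
\Big|\binom zk\Big|\le\rho^{-k}\exp(C|\Re z|+|\Im z|\arcsin\rho).
\]
So the series defines an entire function $\psi(z)$ of exponential type. The function $\psi(z)\overline{\psi(\bar z)}-c^2$ has exponential type, has type at most $2\arcsin\rho<\pi$ on the imaginary axis, and vanishes at $0,1,2,\dots$. By Carlson's theorem \cite{boas}, such a function is identically zero. Hence $\psi$ has no zeros, and Hadamard's factorization gives $\psi(z)=\psi(0)e^{\alpha z}$, with $|e^\alpha|=1$. Binomial inversion yields $s_k=\psi(0)\omega^k$, where $1-b+b\omega=e^\alpha$. Boundedness forces $|\omega|\le1$, and strict convexity of the disc then forces $\omega=e^\alpha=1$.
\end{proof}

\begin{lemma}\label{l:few}
For $b<1/2$ and $c,\eta>0$, there is an integer $M$ with the following property. Let $v$ be a $b$-average and $y$ a population, of any size. Fix new values for $M$ distinct units, numbered $1,\dots,M$, and let $y^K$ use the new values on $K$. If $\big||v(y^K)|-c\big|\le1/M$ for all $K\subseteq\{1,\dots,M\}$, then $\min_l|v(y^{\{l\}})-v(y)|\le\eta$.
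\end{lemma}
\begin{proof}[\bf Proof of Lemma \ref{l:few}]
Suppose that there is a counterexample for every $M$. Put $\chi_j=(b-D_j)/(1-b)$, so that $1-D_j=(1-b)(1+\chi_j)$. For disjoint $L,J$ define
\[
s(L,J)=\E\Big[u(Z)\prod_{j\in J}\chi_j\ \Big|\ Y=y^L,\ D_L=1\Big].
\]
Splitting according to the sampled part $L$ of $K$, and using Bessel's inequality with $\E\chi_j^2\le1$, we get
\[
v(y^K)=\sum_{L\subseteq K}b^{|L|}(1-b)^{|K\setminus L|}\sum_{J\subseteq K\setminus L}s(L,J),
\qquad\sum_J|s(L,J)|^2\le1 .
\]
By Ramsey's theorem, for each $n$ a sufficiently large counterexample contains $n$ units on which $s(L,J)$ depends, up to $1/n$, only on the order pattern of $(L,J)$. Renumber these units and take a diagonal limit. This gives an array, indexed by disjoint finite sets of positive integers, that depends only on the order pattern and satisfies the same square sum bound.

If $J\ne\emptyset$, spacing out $L$ allows arbitrarily many sets $J$ with the same pattern. Hence $s(L,J)=0$. With $s_{|L|}=s(L,\emptyset)$, the limit of $v(y^K)$ is therefore $\psi(|K|)$, in the notation of Lemma \ref{l:carlson}. It has modulus $c$, while $|\psi(1)-\psi(0)|\ge\eta$, a contradiction.
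\end{proof}

\begin{lemma}\label{l:plant}
Let $b<1/2$, and let $v=v_N$ be $b$-averages with $|v(Y)|\to c>0$ in probability. Fix $k$. Let $\mathcal I$ be a set of $k$ units chosen by a randomized rule from $Y'$, with $\max_i\PP(i\in\mathcal I)\to0$. Then $v(Y'_{\mathcal I},Y_{\mathcal I^c})-v(Y)\to0$ in probability.
\end{lemma}
\begin{proof}[\bf Proof of Lemma \ref{l:plant}]
The law of $(Y'_{\mathcal I},Y_{\mathcal I^c})$ has density $\sum_Iw_I$ with respect to that of $Y$, where $w_I(y)=\PP(\mathcal I=I\mid Y'_I=y_I)$. Grouping pairs of sets by their intersection $J$ gives
\begin{equation}\label{e:second}
\E\Big(\sum_Iw_I\Big)^2\le\sum_J\E\Big(\sum_{I\supseteq J}\E[w_I\mid Y_J]\Big)^2 .
\end{equation}
The inner sum is a conditional probability of $\{\mathcal I\supseteq J\}$. Hence the right side is at most $\sum_J\PP(\mathcal I\supseteq J)=2^k$, and the modified population is contiguous to $Y$. Markov kernels preserve contiguity, so this remains true after any fixed number of independent modifications of this kind.

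Order $\mathcal I$, and take independent copies of $(Y',\mathcal I)$, indexed by $l=1,2,\dots$. For a finitely supported sequence $\alpha$ with entries in $\{0,\dots,k\}$, form $Y[\alpha]$ by inserting into $Y$, for each $l$ in turn, the first $\alpha_l$ selected values of copy $l$. Any fixed number of the selected sets are disjoint with probability tending to $1$. Along a subsequence, the array $v(Y[\alpha])$ converges in law to an array $W_\alpha$ whose law is invariant under permutations of the indices $l$. By contiguity, $|W_\alpha|=c$. Let $e_l$ be the $l$th unit sequence. Lemma \ref{l:few} implies that, almost surely, for each $\alpha$ fewer than $M$ indices $l$ with $\alpha_l<k$ have $|W_{\alpha+e_l}-W_\alpha|>\eta$.

We show by induction on $a\le k$ that $W_{\alpha+ae_l}=W_\alpha$ a.s.\ whenever $\alpha_l=0$. This is trivial for $a=0$. Assume it for some $a<k$. Take $n$ indices outside the support of $\alpha$, and let $\beta$ be $\alpha$ with these entries set to $a$. By the induction hypothesis, $W_\beta=W_\alpha$ and $W_{\beta+e_l}=W_{\alpha+(a+1)e_l}$ for each of the $n$ indices. By exchangeability,
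\[
\PP(|W_{\alpha+(a+1)e_l}-W_\alpha|>\eta)\le M/n .
\]
Let $n\to\infty$ and then $\eta\to0$. The case $a=k$, $\alpha=0$ proves the lemma.
\end{proof}

\begin{lemma}\label{l:jump}
Let $v$ be as in Lemma \ref{l:plant}, with $\max_i\|\Delta_iv\|_2\to0$. Then $\max_i|v(Y)-v(Y^{(i)})|\to0$ in probability.
\end{lemma}
\begin{proof}[\bf Proof of Lemma \ref{l:jump}]
Put $\gamma_I=\E[|\Delta_Iv|^2\mid Y_I]\le4^{|I|}$. Fix $k\ge1$ and $\eta>0$. Call a set of $k$ units \emph{heavy} if $\gamma_I>\eta$, and let $X$ be the number of heavy sets. By \eqref{e:decay}, for every $d$,
\[
\sum_{|I|=k,\ I\ni i}\E\gamma_I\le d^k\|\Delta_iv\|_2^2+\max_{l>d}l^kb^l .
\]
So the probability that $i$ belongs to a heavy set tends to $0$ uniformly in $i$. Let $\mathcal I$ be a heavy set for $Y'$ if there is one, and a uniformly chosen set of size $k$ otherwise. Lemma \ref{l:plant}, applied to each subset of positions in $\mathcal I$, gives
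\[
\sum_{J\subseteq\mathcal I}(-1)^{k-|J|}v(Y'_J,Y_{J^c})\to0\quad\text{in }L^2 .
\]
Integrating out $Y_{\mathcal I}$ turns this sum into $\Delta_{\mathcal I}v(Y'_{\mathcal I},Y_{\mathcal I^c})$. Hence $\gamma_{\mathcal I}(Y'_{\mathcal I})\to0$ in probability, and $\PP(X>0)\to0$.

For fixed $y_J$, the function $2^{-|J|}\Delta_Jv(y_J,\cdot)$ is a $b$-average of the other coordinates. By \eqref{e:decay} and Markov's inequality, $\sum_{I\supseteq J}\PP(I\text{ heavy}\mid Y_J)\le C$, where $C$ depends only on $b,k,\eta$. Inequality \eqref{e:second}, applied to the indicators of heaviness, gives $\E X^2\le2^kC\,\E X$. Therefore $\E X\le2^kC\,\PP(X>0)\to0$. Since $\sum_{|I|=k}\E\gamma_I$ is bounded and $\eta$ is arbitrary,
\begin{equation}\label{e:light}
\sum_{|I|=k}\E\gamma_I^2\to0\qquad(k\ge1).
\end{equation}

We next use an inequality of the kind found in \cite{glz,kllm}. For bounded $g$ with values in a Hilbert space,
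\begin{equation}\label{e:four}
\E\Big\|\sum_I2^{-|I|}g_I\Big\|^4\le\sum_J\E\big(\E[\|\Delta_Jg\|^2\mid Y_J]\big)^2 .
\end{equation}
For one coordinate it reads $\E\|a+\xi/2\|^4\le(\|a\|^2+\E\|\xi\|^2)^2+\E\|\xi\|^4$, where $\E\xi=0$. This follows by expanding and using $2\|a\|\|\xi\|^3\le\|a\|^2\|\xi\|^2+\|\xi\|^4$. For more coordinates, apply this case in $Y_1$ and use induction on both terms: in the first regard $g$ as taking values in $L^2(Y_1)$, and in the second fix $Y_1$.

Let $v^{\le d}=\sum_{|I|\le d}v_I$. Apply \eqref{e:four} to $g=\sum_{I\ni i,\,|I|\le d}2^{|I|}v_I$. Conditional orthogonality bounds $\E[|\Delta_Jg|^2\mid Y_J]$ by $4^d\E[\gamma_{J\cup\{i\}}\mid Y_J]$. Thus, by \eqref{e:light},
\[
\sum_i\E|\Delta_iv^{\le d}|^4\le2d\,16^d\sum_{1\le|I|\le d}\E\gamma_I^2\to0 .
\]
Also $\sum_i\|\Delta_i(v-v^{\le d})\|_2^2\le\max_{l>d}lb^l$. Hence $\sum_i\PP(|\Delta_iv|>\eta)\to0$ for every $\eta>0$. Finally, $v(Y)-v(Y^{(i)})=\Delta_iv(Y)-\Delta_iv(Y^{(i)})$, and a union bound completes the proof.
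\end{proof}

In the next lemma $G$ is a standard Gaussian vector whose dimension may depend on $N$. A \emph{Gaussian average} is a function $v(x)=\E u(\sqrt b\,x+\sqrt{1-b}\,G)$ with $|u|\le1$. The use of a small Hessian to obtain normality follows an idea of Chatterjee \cite{chat}.

\begin{lemma}\label{l:gauss}
Fix $b<1$ and $r$. For $j\le r$, let $v_j,w_j$ be sequences of Gaussian averages such that $|v_j(G)|$, $|w_j(G)|$ and $w_j(G)\overline{v_j(G)}^{\,2}$ converge in probability to non-zero constants. Let $G^1,\dots,G^r$ be jointly Gaussian, each distributed as $G$. Then
\begin{equation}\label{e:double}
\E\prod_jw_j(G^j)\cdot\prod_j(\E v_j)^4-\Big(\E\prod_jv_j(G^j)\Big)^4\prod_j\E w_j\to0 .
\end{equation}
\end{lemma}
\begin{proof}[\bf Proof of Lemma \ref{l:gauss}]
Let $v$ be one of these functions, with $|v(G)|\to c$, and put $\kappa=b/(1-b)$. The formula
\[
v(x+z)=\E\big[u(\sqrt b\,x+\sqrt{1-b}\,G)\exp(\sqrt\kappa\,z^{\top}G-\kappa z^{\top}z/2)\big]
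\]
extends $v$ to complex $z$. Together with Bessel's inequality for Hermite polynomials, it gives, for real $x$,
\begin{equation}\label{e:entire}
|v(x+z)|\le e^{\kappa\|\Im z\|^2/2},\qquad\|\nabla^kv(x)\|_{HS}^2\le\kappa^kk!,
\end{equation}
where $HS$ denotes the Hilbert--Schmidt norm. For smooth $F$ with bounded derivatives and $d>k\ge1$, the Hermite expansion gives
\[
\E\|\nabla^kF\|_{HS}^2\le d^k\,\V(F)+(d-k)^{-1}\E\|\nabla^{k+1}F\|_{HS}^2 .
\]
By \eqref{e:entire} and Leibniz's rule, all derivatives of $|v|^2$ and of $w_j\bar v_j^2$, evaluated at $G$, therefore tend to $0$ in probability in this norm.

We claim that $B=v\nabla^2v-\nabla v\,\nabla v^{\top}$, evaluated at $G$, tends to $0$ in probability in operator norm. Otherwise, along a subsequence, there are points $x_N$ and real unit vectors $h_N$ such that $|h_N^{\top}B(x_N)h_N|$ is bounded away from $0$, $|v(x_N)|\to c$, and all derivatives of $|v|^2$ at $x_N$ tend to $0$. By \eqref{e:entire}, a subsequence of the functions $z\mapsto v(x_N+zh_N)$ converges locally uniformly to an entire function $\psi$, with
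\[
|\psi(z)|\le e^{\kappa(\Im z)^2/2},\qquad\psi(z)\overline{\psi(\bar z)}=c^2 .
\]
Hadamard's factorization gives $\psi(z)=\psi(0)\exp(i\alpha z+i\beta z^2)$ with real $\alpha,\beta$. Boundedness on horizontal lines forces $\beta=0$. Thus $\psi\psi''-(\psi')^2=0$, a contradiction.

Put $A_v=\bar v\nabla v/c^2$. This vector and its Jacobian are uniformly bounded, and
\[
c^2v\nabla A_v=\bar vB+\nabla v\,(\nabla|v|^2)^{\top}.
\]
So $\|\nabla A_v\|_{op}\to0$ in $L^2$. Also $\nabla v-vA_v\to0$ and $\Re A_v\to0$ in $L^2$. Differentiating $w_j\bar v_j^2$ now shows that $A_{w_j}-2A_{v_j}\to0$ in $L^2$.

For $0\le s\le1$ let $G^j_s=\sqrt s\,G^j+\sqrt{1-s}\,\widetilde G^j$, with new independent standard vectors $\widetilde G^j$. Let $R_{jk}=\E[G^j(G^k)^{\top}]$, so that $\|R_{jk}\|_{op}\le1$. The bounded variable
\[
\Gamma_s=\sum_{j<k}A_{v_j}(G^j_s)^{\top}R_{jk}\,A_{v_k}(G^k_s)
\]
has variance tending to $0$, by the Gaussian Poincar\'e inequality. Put $\Phi_v(s)=\E\prod_jv_j(G_s^j)$, and define $\Phi_w$ likewise. Gaussian integration by parts gives, uniformly in $s$,
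\[
\Phi_v'(s)=\sum_{j<k}\E\Big[\nabla v_j^{\top}R_{jk}\nabla v_k\prod_{l\ne j,k}v_l\Big]=\E[\Gamma_s]\,\Phi_v(s)+o(1).
\]
In the same way $\Phi_w'(s)=4\E[\Gamma_s]\Phi_w(s)+o(1)$. With $\Lambda=\int_0^1\E\Gamma_s\,ds$, we obtain $\Phi_v(1)=e^{\Lambda}\Phi_v(0)+o(1)$ and $\Phi_w(1)=e^{4\Lambda}\Phi_w(0)+o(1)$. This proves \eqref{e:double}.
\end{proof}

We shall use the invariance principle of \cite{moo,mossel} in the following form. Let the blocks $(\xi_i^1,\dots,\xi_i^r)$ be independent over $i$. Suppose that each $\xi_i^j$ consists of at most $\ell$ centred orthonormal variables, bounded by $K$. Let $Q_j(\xi^j)$ be a polynomial of degree at most $d$, affine in each $\xi_i^j$, with $L^2$ norm at most $1$ and influences at most $\tau$. Let $\Psi$ have bounded third derivatives. Then replacing the blocks by Gaussian ones with the same covariances changes $\E\Psi(Q_1,\dots,Q_r)$ by at most $C(r,\ell,K,d,\Psi)\sqrt\tau$. No condition on the coupling within a block is needed, because the Lindeberg remainder is bounded by applying hypercontractivity to each $Q_j$ separately. By truncation and smoothing, the change still tends to $0$ with $\tau$ for bounded Lipschitz $\Psi$ and for polynomials whose $L^2$ mass above degree $d$ vanishes uniformly as $d\to\infty$.

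\begin{proof}[\bf Proof of Proposition \ref{p:main}]
Subtract the median of $\theta$ from $\theta$ and $T$. Fix a sequence of overlap schemes. By Lemma \ref{l:basic}, we may pass to a subsequence on which $\varphi_N$ converges to a characteristic function $\varphi$, and $(\theta(Y^j))_{j\le r}$ has a limit law, with characteristic function $\Phi$ and common marginal characteristic function $\chi$. Take $t_1,\dots,t_r$ so small that $\varphi(t_j)\varphi(2t_j)\neq0$, and put $v_j=v_{t_j}$, $w_j=v_{2t_j}$. By \eqref{e:key}, $|v_j|$, $|w_j|$ and $w_j\bar v_j^2$ converge to non-zero constants.

\emph{Step 1: finite alphabets.} Fix $\ell\ge\max(r,2)$. For each unit generate $\ell$ independent copies of its value, and call the whole array $\mathcal S$. Realize the overlap scheme by giving distinct, uniformly chosen positions in $\{1,\dots,\ell\}$ to the classes of each partition. Given $\mathcal S$, each $Y^j$ is determined by a uniform element of $\{1,\dots,\ell\}^N$.

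The largest influence of a unit on $v_j$ or $w_j$, conditionally on $\mathcal S$, tends to $0$ in probability. Under A4(a) this follows from Lemma \ref{l:jump}, whose hypothesis holds by A3 and \eqref{e:key}, since a maximum of conditional expectations is at most the conditional expectation of the maximum. Under A4(b) the same reasoning applies to $e^{it\theta}$, and \eqref{e:key} transfers the conclusion to $v_t$. Passing to almost surely convergent subsequences, we may fix $\mathcal S$ so that the influences vanish and the three limits above hold conditionally.

\emph{Step 2: passage to Gaussian averages.} Let $\xi_i$ be an orthonormal basis of the centred functions of the position of unit $i$. Then
\[
\xi_i'=D_i\xi_i/\sqrt b,\qquad\xi_i''=(D_i-b)/\sqrt{b(1-b)}
\]
form an orthonormal basis of the centred functions of the observed position, with values in $\{1,\dots,\ell,*\}$. Let $v=Q_v(\xi)$ be one of our $b$-averages, written as a polynomial, and let $u$ be its kernel.

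Multiply the degree $k$ part of $u$ by $(1-\varepsilon)^k$. This is an averaging operation, and it leaves total influence at most $C/\varepsilon$. Next integrate out the at most $C/(\varepsilon\tau)$ coordinates with influence above $\tau$. Call the result $Q(\xi',\xi'')$. It has modulus at most $1$ and influences at most $\tau$. Its conditional mean given the positions is $Q(\sqrt b\,\xi,0)$. By \eqref{e:decay}, applied given $\mathcal S$, and by Step 1, this mean is within $C\varepsilon+o(1)$ of $v$ in $L^2$. The same bound holds when $\xi$ is replaced by $G$.

Let $G',G''$ be the Gaussian counterparts of $\xi',\xi''$. By the invariance principle and the $L^2$ bound, the expected distance of $Q(G',G'')$ from the unit disc tends to $0$ with $\tau$, uniformly in $N$. Project it onto the disc and integrate out $G''$, obtaining a kernel bounded by $1$. Since $Q$ is affine in each block,
\[
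\E\,Q(\sqrt b\,x+\sqrt{1-b}\,G',G'')=Q(\sqrt b\,x,0).
\]
Let $N\to\infty$, $\tau\to0$ and $\varepsilon\to0$, in this order. A diagonal argument gives Gaussian averages that differ from $Q_v(G)$ by $o(1)$ in $L^1$.

Now apply the invariance principle jointly to the $v_j$ and $w_j$. Their Gaussian averages satisfy the hypotheses of Lemma \ref{l:gauss}. Take $G^1,\dots,G^r$ with the covariances of the basis variables of the $r$ populations. A second application shows that \eqref{e:double} holds with $Y^j$ in place of $G^j$, and with all expectations conditional on $\mathcal S$.

\emph{Step 3: removal of the conditioning.} Let $|F(Y^1,\dots,Y^r)|\le1$ and $g=\E[F\mid\mathcal S]$. Each entry of $\mathcal S$ is used with probability at most $r/\ell$. As in \eqref{e:proj}, the conditional mean of $g$ given the chosen positions and their values has variance at most $(r/\ell)\V(g)$. Hence
\[
\V(g)=\E[F\,\overline{(g-\E g)}]\le\sqrt{(r/\ell)\V(g)},
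\]
so that $\V(g)\le r/\ell$. Let $N\to\infty$ and then $\ell\to\infty$. Using \eqref{e:key} and cancelling the factors involving $\varphi$, we obtain, for all small $t=(t_1,\dots,t_r)$,
\begin{equation}\label{e:fe}
\Phi(2t)\prod_j\chi(t_j)^4=\Phi(t)^4\prod_j\chi(2t_j).
\end{equation}

\emph{Step 4: the functional equation.} For two identical populations, \eqref{e:fe} says that $\chi(2s)/\chi(s)^4$ is multiplicative near $0$. It is continuous and Hermitian, so it equals $e^{ics}$ for a real $c$. Adding $c/2$ to $\theta$ makes it equal to $1$ and preserves \eqref{e:fe}. Then $\log\Phi(t)=4^k\log\Phi(2^{-k}t)$ for small $t$ and every $k$. Thus $1-\Phi(2^{-k}t)=O(4^{-k})$, and Fatou's lemma shows that second moments are finite. Taylor's formula then shows that $\log\Phi$ is a quadratic form near $0$, so the limit law is normal. Before the shift its marginals have median zero, so it is centred.
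\end{proof}

\begin{lemma}\label{l:cond}
Let $\theta_N$ be jointly normal with spectrum $m$, and let $h$ be a real polynomial. Put
\[
U=\sum_Ih(p_I)\tth_I,\qquad\widehat U=\sum_Ih(p_I)D_I\tth_I,\qquad\overline U=\sum_Ih(p_I)p_I\tth_I .
\]
Then $\tth-U$ converges in law to $\mathcal N(0,\int(1-h)^2dm)$. Moreover, in probability,
\begin{align*}
\mathrm{Law}(U-\widehat U\mid Z)&\to\mathcal N\Big(0,\int h^2(1-q)\,dm\Big),\\
\mathrm{Law}(\widehat U-\overline U\mid Y)&\to\mathcal N\Big(0,\int h^2q(1-q)\,dm\Big).
\end{align*}
\end{lemma}
\begin{proof}[\bf Proof of Lemma \ref{l:cond}]
The sum $\sum p_I^k\tth_I$ is the conditional mean of $\tth$ on a population that retains $Y_i$ with probability $p_i^k$ and otherwise takes a new copy. The sum $\sum p_I^kD_I\tth_I$ has the same description, with retention probability $D_ip_i^k$. Replace each conditional mean by an average over $n$ conditionally independent populations. The $L^2$ error is $O(n^{-1/2})$, uniformly in $N$, and all these populations together form an overlap scheme. So any finite family of the sums has only centred normal limits, with convergence of covariances. This remains true if we add a second independent sample from $Y$, or a second independent completion of $Z$ to a population. The variances follow from \eqref{e:proj}.

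Let $W$ be one of the last two differences in the statement, let $s^2$ be its limiting variance, and let $W'$ be a conditionally independent replicate. The conditional mean of $W$ is zero. Hence $W$ and $W'$ are uncorrelated, and so asymptotically independent. The conditional characteristic function of $W$ thus has mean tending to $e^{-s^2t^2/2}$ and mean squared modulus $\E e^{it(W-W')}\to e^{-s^2t^2}$. Its variance tends to zero.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:conv}]
Let $\varphi$ be the characteristic function of $\mu$. The convergence of $L_N$ follows from \eqref{e:key}. By Proposition \ref{p:main}, Lemma \ref{l:cond} applies, and we may take $a_N=0$. Compute $\E e^{it(T-U)}$ by conditioning first on $Y$ and then on $Z$:
\[
\varphi(t)\exp\Big\{-\frac{t^2}2\int(1-h)^2dm\Big\}
=\E e^{it(T-\widehat U)}\exp\Big\{-\frac{t^2}2\int h^2(1-q)\,dm\Big\}+o(1).
\]
By L\'evy's continuity theorem, $\varphi(t)e^{s_ht^2/2}$ is a characteristic function, where
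\[
s_h=\int(2h-qh^2-1)\,dm .
\]
Always $s_h\le\sigma^2$. Approximating $\min(1/q,K)$ uniformly by polynomials and letting $K\to\infty$ shows that $\sup_hs_h=\sigma^2$. There is $t\ne0$ with $\varphi(t)\ne0$, and characteristic functions are bounded by $1$, so $\sigma^2<\infty$. By L\'evy's theorem again, $\varphi(t)e^{\sigma^2t^2/2}$ is the characteristic function of a law $\nu$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:att}]
By Proposition \ref{p:design}(i) it suffices to treat Poisson sampling. Since $\sigma^2<\infty$, $m$ has no atom at $0$ and $1/q\in L^2(q\,dm)$. Choose polynomials $h_k\to1/q$ in this space. For $h=h_k$ put $T=a_N+\widehat U$. Then
\[
T-\theta=(\widehat U-\overline U)+(\overline U-\tth)+o_p(1).
\]
The mean square of the second term tends to $\int(qh_k-1)^2dm$, which vanishes as $k\to\infty$. By Lemma \ref{l:cond}, the first term has a conditional normal limit with variance $\int h_k^2q(1-q)\,dm$, which tends to $\sigma^2$. Let $k$ increase sufficiently slowly with $N$.
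\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:design}]
(i) We may assume that the design is rejective. It is Poisson sampling conditioned on size $n$, with probabilities $p_i^0$ summing to $n$. Since $\sum\pi_i(1-\pi_i)\to\infty$, we have $d=\sum p_i^0(1-p_i^0)\to\infty$ and $p_i^0/\pi_i\to1$ uniformly \cite{hajek64}. Multiply all the odds by $1+d^{-1/3}$, or all by $1-d^{-1/3}$. The conditional laws given the size do not change. By Chebyshev's inequality, with probability tending to $1$ the Poisson size is at least $n$ in the first case and at most $n$ in the second. The law of independent Bernoulli variables given their sum is stochastically increasing in the sum \cite{efron65}. By Strassen's coupling theorem, the rejective sample can therefore be placed inside the first Poisson sample, or around the second, outside an event of vanishing probability. These couplings do not involve $Y$.

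(ii) Give unit $i$ an independent Poisson stream of proposals, with rate $c_i$. If its current selection probability is $\varrho_i$, accept its proposal with probability $n\varrho_i/c_i$. Acceptances occur at total rate $n$ and reproduce the design. With probability tending to $1$, sampling ends before time $1+n^{-1/3}$. Let $D_i$ indicate a proposal of $i$ before that time. The streams can be generated given $D$, and up to that time only values of units with $D_i=1$ are consulted.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c:distinct}]
One unit changes $\theta_N$ by at most $N^{-1/2}$. So A3 and A4(b) hold, and $\theta_N-\E\theta_N$ has bounded fourth moments by the bounded differences inequality. It can thus serve as $\tth_N$. Put $\varrho_c=\lambda_c/N$. Expanding the indicators $\prod_i(1-1_{\{Y_i=c\}})$ gives
\[
\sum_{|I|=k}\E\tth_I^{\,2}=\frac1N\binom Nk\sum_{c,c'}\{(1-\varrho_c)(1-\varrho_{c'})\}^{N-k}\big(\varrho_c1_{\{c=c'\}}-\varrho_c\varrho_{c'}\big)^k .
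\]
For $k\ge2$ the off-diagonal part is $O(N^{1-k})$, and the diagonal part tends to $\int e^{-2\lambda}\lambda^k/k!\,H(d\lambda)$. Every limiting spectrum has at least this mass at $f^k$. Multiply by $f^{-k}-1$, sum over $k\ge2$, and apply Proposition \ref{p:conv}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:half}]
Let $K$ be the number of sampled ones, and put $R=(1-1/f)^K\in[-1,1]$. The binomial formula gives $\E[R\mid Y]=1-\theta_N$. Let $g$ be the density proportional to $2^{-|x|}$. Since $g(x)\le2g(x-1)$, the function $Rg(x)+(1-R)g(x-1)$ is a probability density. Draw $T_N$ from it. Given $Y$, the density of $T_N$ is $g(x-\theta_N)$.
\end{proof}

\end{document}
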